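\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\prob}{O2\mid r\text{-}a(M_1)\mid C_{\max}}

\title{A Simpler FPTAS for Resumable Two-Machine Open-Shop Scheduling
with One Unavailability Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization in a two-machine open shop where one machine
stops during a prescribed interval and an interrupted operation continues
afterwards at no extra cost. Lu, Yuan, Liu, Han and Zhou recently proved that
this problem has a fully polynomial-time approximation scheme (FPTAS), by
rounding a seven-dimensional dynamic program. We give a short proof of their
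theorem. Outside a boundary case known to be solvable in linear time, all but
at most two jobs can be grouped, without loss of optimality, into two blocks
whose internal order is arbitrary. A knapsack recurrence then finds a nearly
optimal pair of blocks. For $n$ jobs and $0<\varepsilon\le1$, this also lowers
the running time from $O(n^7/\varepsilon^6)$ to $O(n^5/\varepsilon^2)$.
\end{abstract}

\section{Introduction}

A single maintenance period (MP) can make an easy scheduling problem hard. The
two-machine open shop is an example. It is solvable in linear time when both
machines are always available~\cite{gonzalez}, and Breit et
al.~\cite{breit2001} showed that one fixed MP makes it NP-hard.

In this problem, each job $j\in N=\{1,\dots,n\}$ has an operation of length
$a_j$ on machine $M_1$ and an operation of length $b_j$ on machine $M_2$. A job
may visit the machines in either order, but it must complete one operation
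before it starts the other. A machine handles one operation at a time. One
machine, which we call $M_1$, does no work during a given interval $[s,e]$. We
use the \emph{resumable} model: an operation stopped at time $s$ continues at
time $e$, and no other interruption is allowed. The goal is to minimize the
\emph{makespan}, the time at which all jobs are complete. The problem is
written $\prob$, and we denote its optimal value by $\OPT$. A polynomial-time
approximation scheme (PTAS) finds a schedule of makespan at most
$(1+\varepsilon)\OPT$ in polynomial time for each fixed $\varepsilon>0$. An
FPTAS does so in time polynomial in the input size and $1/\varepsilon$.

For this problem, Breit et al.~\cite{breit2001} obtained the approximation
ratio $4/3$, Lorigeon et al.~\cite{lorigeon} a pseudo-polynomial algorithm, and
Kubzin et al.~\cite{kubzin} a PTAS. Ng and Kovalyov~\cite{ng} gave an FPTAS for
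the flow-shop analogue. The first FPTAS for the open shop is due to Lu et
al.~\cite{lu}, and it runs in $O(n^7/\varepsilon^6)$ time. Their proof, the
only one known to us, uses job interchanges to reach one of two canonical
forms. Each form consists of three flow shops sequenced by Johnson's
rule~\cite{johnson}. An analysis of idle-time patterns gives a makespan formula
for each form, and each formula is minimized by a dynamic program with seven
dimensions.

We prove the same theorem without solving any flow-shop problem, and obtain the
running time $O(n^5/\varepsilon^2)$ for $0<\varepsilon\le1$
(Theorem~\ref{thm:main}). The case $\OPT<e$ follows from a result of
Shakhlevich and Strusevich~\cite{shakhlevich}, which Lu et al.\ also invoke for
a boundary case. When $\OPT\ge e$, we use no outside result. We observe that,
in an optimal schedule, the jobs on one of the two routes can be run as a single
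block. We enlarge this block as far as possible. Its maximality implies that the
remaining jobs, except for a first and a last one, form a single block too. Only
the two total processing times of a block matter, so it remains to choose one
subset of jobs with approximately the right totals.

Several ingredients come from earlier work. Letting each machine begin with the
jobs that visit it first goes back to Jackson~\cite{jackson} and is used
in~\cite{lorigeon,lu}. Treating groups of jobs as single jobs is the idea of
de~Werra's algorithm for the open shop without an MP~\cite{dewerra}, and is also
used for the routing open shop~\cite{chernykh}. Our recurrence and rounding are
the usual ones for the knapsack problem~\cite{ibarra}. From Lu et al.~\cite{lu}
we take the device of minimizing an \emph{unrounded} load of $M_1$ in each
rounded state, so that rounding cannot push work past the MP. Our contribution
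is the block structure in the presence of an MP (Lemma~\ref{lem:plan}).

Section~\ref{sec:pre} proves this structure. Section~\ref{sec:dp} turns blocks
into schedules and gives the recurrence, Section~\ref{sec:fptas} proves the
theorem, and Section~\ref{sec:con} contains closing remarks.

\section{Preliminaries}\label{sec:pre}

The processing times are positive integers, $0\le s<e$ are integers, and
$d=e-s$. For $Q\subseteq N$, write $a(Q)=\sum_{j\in Q}a_j$,
$b(Q)=\sum_{j\in Q}b_j$, and $Q-j=Q\setminus\{j\}$. We describe the MP by two
nondecreasing functions on $[0,\infty)$:
\[
F(x)=\begin{cases}x,&x\le s,\\ x+d,&x>s,\end{cases}
\qquad\qquad
G(y)=\begin{cases}y+d,&y\le s,\\ e,&s<y<e,\\ y,&y\ge e.\end{cases}
\]
The earliest time at which $M_1$ can complete $x$ units of work is $F(x)$. If
$T\ge\max\{y,e\}$, then $M_1$ is available for exactly $T-G(y)$ time units in
$[y,T]$. Note that $G(F(x))=x+d$ and $|G(y)-G(y')|\le|y-y'|$.

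\medskip
\noindent\textbf{The boundary case $\OPT<e$.}
This case can occur only if $a(N)\le s$. Shakhlevich and
Strusevich~\cite{shakhlevich} (see also~\cite{akker}) proved that, in a
nonpreemptive two-machine open shop without an MP, a schedule minimizing any
given nondecreasing function of the machine completion times $C_1,C_2$ can be
found in $O(n)$ time. Let $\sigma$ be such a schedule for
$\Phi=\max\{F(C_1),C_2\}$. The schedules with $\Phi<e$ have $C_1\le s$. They are
exactly the schedules of our problem with makespan less than $e$, and $\Phi$ is
their makespan. Thus $\sigma$ is optimal if $\Phi(\sigma)<e$, and $\OPT\ge e$
otherwise.

\medskip
In the rest of this section and in Section~\ref{sec:dp}, we assume $\OPT\ge e$.
The MP then lies in $[0,\OPT]$, so
\[
\LB:=\max\{a(N)+d,\ b(N),\ e\}\le\OPT.
\]
Call a set $Q\subseteq N$
\[
\text{\emph{forward} if } F(a(Q))+b(Q)\le\OPT,
\qquad
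\text{\emph{backward} if } G(b(Q))+a(Q)\le\OPT.
\]
Informally, $Q$ could be run within $[0,\OPT]$ as one job that starts on $M_1$
or on $M_2$, respectively. The empty set is both forward and backward.

\begin{observation}\label{obs:either}
If $(X,Y)$ is a partition of $N$, then $X$ is forward or $Y$ is backward.
\end{observation}

\begin{proof}
If $F(a(X))\le b(Y)$, then $F(a(X))+b(X)\le b(N)\le\OPT$. Otherwise
$G(b(Y))\le G(F(a(X)))=a(X)+d$, and so $G(b(Y))+a(Y)\le a(N)+d\le\OPT$.
\end{proof}

Fix an optimal schedule. Let $X^*$ consist of the jobs that visit $M_1$ first in
this schedule, and let $Y^*=N\setminus X^*$.

\begin{observation}\label{obs:ends}
If $\emptyset\ne X\subseteq X^*$, and $i$ and $k$ are the first and last jobs of
$X$ on $M_1$, then
\begin{equation}\label{eq:endsX}
F(a_i)+b(X)\le\OPT\quad\text{and}\quad F(a(X))+b_k\le\OPT.
\end{equation}
If $\emptyset\ne Y\subseteq Y^*$, and $i$ and $k$ are the first and last jobs of
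$Y$ on $M_2$, then
\begin{equation}\label{eq:endsY}
G(b_i)+a(Y)\le\OPT\quad\text{and}\quad G(b(Y))+a_k\le\OPT.
\end{equation}
\end{observation}

\begin{proof}
In the first case, $M_2$ processes all of $X$ within $[F(a_i),\OPT]$, and job
$k$ within $[F(a(X)),\OPT]$. In the second, $M_1$ processes all of $Y$ within
$[b_i,\OPT]$, and job $k$ within $[b(Y),\OPT]$. Each inequality says that the
work done in such an interval is at most the time available in it.
\end{proof}

A \emph{plan} is a partition $\pi=(X_1,X_2,X_3,Y_1,Y_2,Y_3)$ of $N$ into possibly
empty \emph{blocks}, with at most two jobs outside $X_2\cup Y_2$. It stands for
the block sequences
\begin{equation}\label{eq:orders}
X_1/X_2/X_3/Y_1/Y_2/Y_3\ \text{ on }M_1,
\qquad
Y_1/Y_2/Y_3/X_1/X_2/X_3\ \text{ on }M_2.
\end{equation}
Write $X_{\le r}=\bigcup_{t\le r}X_t$, and define $X_{\ge r}$, $Y_{\le r}$ and
$Y_{\ge r}$ in the same way. The \emph{cost} of $\pi$ is
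$C(\pi)=\max\{\LB,f_1,f_2,f_3,g_1,g_2,g_3\}$, where
\begin{equation}\label{eq:cost}
f_r=F(a(X_{\le r}))+b(X_{\ge r}),
\qquad
g_r=G(b(Y_{\le r}))+a(Y_{\ge r}).
\end{equation}

\begin{lemma}\label{lem:plan}
If $\OPT\ge e$, then some plan has cost at most $\OPT$.
\end{lemma}

\begin{proof}
Since $\LB\le\OPT$, it suffices to bound the terms~\eqref{eq:cost}. We use only
the two observations, the monotonicity of $F$ and $G$, and the fact that
$\emptyset$ is forward and backward. These facts are symmetric under exchanging
$(X,a,F)$ with $(Y,b,G)$. By Observation~\ref{obs:either}, we may therefore
assume that $Y^*$ is backward.

Extend $Y^*$ to an inclusion-maximal backward set $Y$, and let
$X=N\setminus Y\subseteq X^*$. For $j\in X$, the set $Y\cup\{j\}$ is not
backward. Hence, by Observation~\ref{obs:either},
\begin{equation}\label{eq:minimal}
X-j\text{ is forward for every }j\in X.
\end{equation}
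Take $(Y_1,Y_2,Y_3)=(\emptyset,Y,\emptyset)$. Every $g_r$ is then at most
$G(b(Y))+a(Y)\le\OPT$. If $|X|\le1$, then $X$ is forward, either because it is
empty or by~\eqref{eq:endsX}, and $(X_1,X_2,X_3)=(\emptyset,X,\emptyset)$
completes the plan.

If $|X|\ge2$, Observation~\ref{obs:ends} gives distinct jobs $i,k\in X$
satisfying~\eqref{eq:endsX}. We may assume that $a_i\le a_k$ or $b_k\le b_i$.
Indeed, if $a_k<a_i$ and $b_i<b_k$, then~\eqref{eq:endsX} still holds after the
names $i$ and $k$ are exchanged. Take
\[
(X_1,X_2,X_3)=(\{i\},\ X\setminus\{i,k\},\ \{k\}).
\]
Then~\eqref{eq:endsX} says that $f_1,f_3\le\OPT$. Finally,
\[
f_2=F(a(X-k))+b(X-i)\le
\begin{cases}
F(a(X-i))+b(X-i),&\text{if }a_i\le a_k,\\[2pt]
F(a(X-k))+b(X-k),&\text{if }b_k\le b_i,
\end{cases}
\]
and both bounds are at most $\OPT$ by~\eqref{eq:minimal}.
\end{proof}

\section{A pseudo-polynomial dynamic program}\label{sec:dp}

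We show that a plan yields a schedule no longer than its cost, and then that a
cheapest plan can be found by a knapsack recurrence.

\subsection{Computing a schedule from a plan}

\begin{proposition}\label{prop:schedule}
Given a plan $\pi$, a feasible schedule of makespan at most $C(\pi)$ can be
constructed in $O(n)$ time.
\end{proposition}

\begin{proof}
Let $T=C(\pi)$. Use the sequences~\eqref{eq:orders}, with any job order inside a
block. Each machine processes its first three blocks consecutively from time $0$,
and its last three blocks consecutively and as late as possible before time $T$.
Machine $M_1$ pauses during the MP. Since $T\ge\LB$, the machines have
$T-d\ge a(N)$ and $T\ge b(N)$ available time units in $[0,T]$, so the early and
late parts do not overlap. It remains to compare the two operations of each job.

A job of $X_r$ leaves $M_1$ by time $F(a(X_{\le r}))$, and starts on $M_2$ no
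earlier than $T-b(X_{\ge r})$. As $f_r\le T$, there is no conflict.

A job of $Y_r$ leaves $M_2$ by time $y=b(Y_{\le r})\le T$. As $g_r\le T$, machine
$M_1$ has $T-G(y)\ge a(Y_{\ge r})$ available time units in $[y,T]$. It therefore
processes all of $Y_{\ge r}$ within $[y,T]$, and again there is no conflict.
\end{proof}

\subsection{Dynamic program}

A \emph{frame} is a choice of the blocks $X_1,X_3,Y_1,Y_3$ of a plan. These
blocks hold at most two jobs in total, so there are $O(n^2)$ frames. Fix a frame
and renumber the jobs outside it as $R=\{1,\dots,m\}$. Each $P\subseteq R$
completes the frame to a plan $\pi(P)$, with $X_2=P$ and $Y_2=R\setminus P$.

Give each job nonnegative integer weights $a_j^0$ and $b_j^0$. For $0\le j\le m$
and integers $0\le u\le a^0(N)$ and $0\le v\le b^0(N)$, let
\[
D_j(u,v)=\min\bigl\{a(P): P\subseteq\{1,\dots,j\},\ a^0(P)=u,\ b^0(P)=v\bigr\},
\]
where $\min\emptyset=+\infty$. The only finite entry of $D_0$ is $D_0(0,0)=0$.
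According as $j\notin P$ or $j\in P$, we obtain
\begin{equation}\label{eq:rec}
D_j(u,v)=\min\bigl\{D_{j-1}(u,v),\ D_{j-1}(u-a_j^0,\,v-b_j^0)+a_j\bigr\},
\end{equation}
where an entry with a negative argument is $+\infty$. For each finite entry of
$D_m$, recover one minimizing set $P$ by backtracking, and call $\pi(P)$ a
\emph{candidate}. Filling the table, backtracking and evaluating the cost take
$O(n)$ time per pair $(u,v)$. A cheapest candidate over all frames is thus found
in time
\begin{equation}\label{eq:time}
O\bigl(n^3\,(a^0(N)+1)\,(b^0(N)+1)\bigr).
\end{equation}

The cost of $\pi(P)$ depends on $P$ only through $a(P)$ and $b(P)$. With the
weights $a_j^0=a_j$ and $b_j^0=b_j$, a cheapest candidate is therefore a cheapest
plan. By Lemma~\ref{lem:plan} and Proposition~\ref{prop:schedule}, this gives an
optimal schedule in $O(n^3a(N)b(N))$ time.

\section{FPTAS}\label{sec:fptas}

The approximation scheme runs the same recurrence with rounded weights. It is
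enough to consider rational $\varepsilon$ with $0<\varepsilon\le1$.

\begin{mdframed}[linewidth=1pt]
\noindent\textbf{Algorithm Blocks}

\smallskip\noindent
\textbf{Step 0.} If $a(N)\le s$, compute the schedule $\sigma$ of
Section~\ref{sec:pre}, and return it if $\Phi(\sigma)<e$.

\smallskip\noindent
\textbf{Step 1.} Set $\delta=\varepsilon\,\LB/(2n)$, and let
$a_j^0=\lfloor a_j/\delta\rfloor$ and $b_j^0=\lfloor b_j/\delta\rfloor$ for
$j\in N$.

\smallskip\noindent
\textbf{Step 2.} For every frame, compute the candidates by~\eqref{eq:rec}.
Evaluate their costs with the original data.

\smallskip\noindent
\textbf{Step 3.} Apply Proposition~\ref{prop:schedule} to a cheapest candidate
and return the schedule.
\end{mdframed}

\begin{theorem}\label{thm:main}
Algorithm Blocks is an FPTAS for $\prob$. For $0<\varepsilon\le1$, it returns a
feasible schedule of makespan at most $(1+\varepsilon)\OPT$ using
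$O(n^5/\varepsilon^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
As shown in Section~\ref{sec:pre}, either Step~0 returns an optimal schedule or
$\OPT\ge e$. In the latter case, Lemma~\ref{lem:plan} gives a frame and a set
$P^*\subseteq R$ with $C(\pi(P^*))\le\OPT$. For this frame, let $P$ be the set
recovered from the finite entry $D_m(a^0(P^*),b^0(P^*))$. The definition of $D_m$
gives $a(P)\le a(P^*)$. Moreover, $P$ and $P^*$ have the same rounded totals, and
rounding down to a multiple of $\delta$ loses less than $\delta$ per operation.
Hence
\[
a(P^*)-n\delta\le a(P)\le a(P^*),
\qquad
|b(P)-b(P^*)|\le n\delta.
\]
Now pass from $\pi(P^*)$ to $\pi(P)$. Each total $a(\cdot)$ or $b(\cdot)$
in~\eqref{eq:cost} changes by at most $n\delta$. The argument $a(X_{\le r})$ of
$F$ does not increase, so $f_r$ increases by at most $n\delta$. Since
$|G(y)-G(y')|\le|y-y'|$, the term $g_r$ increases by at most $2n\delta$.
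Therefore
\[
C(\pi(P))\le C(\pi(P^*))+2n\delta\le\OPT+\varepsilon\,\LB\le(1+\varepsilon)\OPT.
\]
By Proposition~\ref{prop:schedule}, the returned schedule is feasible and has
makespan at most $C(\pi(P))$.

Finally, $a^0(N)$ and $b^0(N)$ are at most $\LB/\delta=2n/\varepsilon$, so the
bound~\eqref{eq:time} is $O(n^5/\varepsilon^2)$. The other steps take $O(n)$
operations, and all numbers involved have polynomial length.
\end{proof}

\section{Conclusion}\label{sec:con}

When $\OPT\ge e$, solving $\prob$ amounts to placing at most two jobs and
splitting the others into two sets. This gives a short proof of the theorem of Lu
et al.~\cite{lu}, with a smaller running time. The argument relies on
resumability, which lets us measure the capacity of $M_1$ in an interval by its
total available time. It does not answer the question, raised in~\cite{lu}, of
whether there is an FPTAS when an interrupted operation must restart.

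\end{document}
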